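# Undecidability of the failure of Newton's method with backtracking line search for a strictly convex polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton's method with line search is known to fail for certain strictly convex functions. It is shown here that no algorithm can predict such failure. For any rational parameters of a backtracking line search, a strictly convex polynomial in six variables with real algebraic coefficients is constructed for which it is undecidable whether the method, run in exact arithmetic from a given rational point, converges to the minimizer. The Hessian is singular at only one point, and the failing runs that are constructed satisfy both Wolfe conditions. First, a convex polynomial is defined whose Hessian is singular along prescribed curves. It is then perturbed so that the Newton iterates pass from curve to curve and simulate a counter machine, with the line search carrying out the zero tests.

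**Keywords** Newton's method · Backtracking line search · Wolfe conditions · Convex polynomials · Undecidability

**Mathematics Subject Classification** Primary 90C25; Secondary 49M15, 03D35

## 1 Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be strictly convex and twice continuously differentiable, with bounded level sets. If the Hessian of $f$ is positive definite everywhere, Newton's method with a standard line search finds the minimizer from every starting point. Jarre and Toint [6] showed that without this assumption the iterates may converge to a non-stationary point. One may then ask whether such false convergence can be recognized in advance, at least when $f$ is a polynomial and the step lengths are chosen by the usual backtracking rule.

This paper gives a negative answer. We construct one strictly convex polynomial for which the halting problem reduces to the question whether the method converges to the minimizer from a given rational point. Moreover, no computable function of the size of the starting point bounds the number of iterations that successful runs need to reach a certain fixed accuracy. The assumption that guarantees convergence is violated at a single point: the Hessian is positive definite except at the origin.

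In the example, the iterates approach the origin by jumping between finitely many curves on which the Hessian is nearly singular. The curve being visited represents the current instruction of a machine, and a small displacement from the curve stores its counters. If the machine runs forever, the iterates converge to the origin, where the gradient is not zero. If it halts, an iterate lands away from the nearly singular curves, and the method goes on to the minimizer.

## 2 Known results on false convergence and undecidability

Fix rational constants $0<c_1<c_2<1$ and $0<\beta<1$. For a descent direction $\Delta x$ at $x$, the Wolfe conditions on a step length $\alpha$ are

$$f(x+\alpha\Delta x)\le f(x)+c_1\alpha\nabla f(x)^T\Delta x, \tag{1}$$

$$\nabla f(x+\alpha\Delta x)^T\Delta x\ge c_2\nabla f(x)^T\Delta x. \tag{2}$$

**Newton Algorithm:**

1. Choose $x^{(0)}$ and put $k:=0$.
2. Stop if $\nabla f(x^{(k)})=0$ or if $\nabla^2f(x^{(k)})$ is singular. Otherwise put $\Delta x^{(k)}:=-\nabla^2f(x^{(k)})^{-1}\nabla f(x^{(k)})$.
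3. Let the *backtracking step* $\bar\alpha$ be the largest of $1,\beta,\beta^2,\dots$ that satisfies (1). If $\bar\alpha$ satisfies (2), put $\alpha_k:=\bar\alpha$. Otherwise choose any $\alpha_k\ge\bar\alpha$ that satisfies (1).
4. Put $x^{(k+1)}:=x^{(k)}+\alpha_k\Delta x^{(k)}$, increase $k$, and return to Step 2.

Always taking $\alpha_k=\bar\alpha$ gives plain Armijo backtracking. For convex $f$, Step 3 also covers every Wolfe line search that tries the backtracking step first, such as the bisection search in [8] with $\beta=1/2$.

If $f$ is convex and $\{x\mid f(x)\le f(x^{(k)})\}$ is a compact set on which $\nabla^2f$ is positive definite, the iterates converge to the minimizer. Indeed, the backtracking steps are then bounded away from zero, and each iteration reduces $f$ by at least a fixed multiple of $\|\nabla f\|^2$; see [12, Chapter 3]. Absil et al. [1] prove convergence of the iterates for analytic functions, but under an angle condition that Newton directions need not satisfy.

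False convergence of Newton's method was studied by Byrd et al. [5], and Mascarenhas [9, 10] gave nonconvex examples of failure. The two strictly convex examples of Jarre and Toint [6] consist of infinitely many polynomial pieces. One uses specially selected Wolfe steps and the other an exact line search. For the latter, the authors suggest that one singular point of the Hessian may suffice. Bolte and Pauwels [4] give convex counterexamples of any finite order of smoothness for several other methods and for the Newton flow. From [6, 9, 10] we take the idea of prescribing the iterates and the derivatives along them before constructing the function.

The simulation of machines by piecewise linear maps is classical [7]. Undecidability is also known for replicator dynamics in games [2] and, in the real number model, for the set of good starting points of Newton's root finding iteration without line search [3]. These results do not concern descent methods for convex functions. Minimizing a convex polynomial with rational coefficients to a given accuracy is itself possible in polynomial time [13].

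A *counter machine* has two counters with values in $\mathbb{N}_0$ and finitely many instructions, one of which is "halt". Every other instruction $i$ names a counter and has two branches. Branch $\omega=0$ is taken if that counter is zero, and branch $\omega=1$ otherwise. A branch adds a fixed number from $\{-1,0,1\}$ to that counter (not $-1$ if $\omega=0$) and passes to an instruction $i(\omega)$. On input $m$, the machine starts at a fixed instruction $i_0$ with counters $(m,0)$. By Minsky [11, Chapter 14], there is a counter machine whose set of halting inputs is complete, under many-one reductions, among the recursively enumerable sets.

The remaining sections prove the following statement.

**Theorem** *Let $c_1,c_2,\beta$ be as above and let a counter machine be given. There are an integer $M$, a polynomial $f:\mathbb{R}^6\to\mathbb{R}$ with coefficients in $\mathbb{Q}(\beta^{1/M})$, open sets $U_m$, and a computable sequence of rational points $x_m\in U_m$, $m\in\mathbb{N}_0$, with the following properties.*

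1. *$f$ is strictly convex with bounded level sets, $\nabla^2f(x)$ is positive definite for all $x\ne0$, $f(0)=0$, and $\nabla f(0)\neq0$.*
2. *If the machine does not halt on input $m$ and $x^{(0)}\in U_m$, then all steps of the Newton Algorithm are backtracking steps satisfying (1) and (2), and $x^{(k)}\to0$.*
3. *If the machine halts on input $m$ after $T$ instructions and $x^{(0)}\in U_m$, then $f(x^{(4T)})>0>f(x^{(4T+1)})$, and the iterates converge to the minimizer (or stop there).*

For Minsky's machine, convergence to the minimizer from a rational point is therefore undecidable. Also, consider the successful runs from rational points. The number of iterations they need to achieve $f(x^{(k)})-\min f<|\min f|$ has no computable bound in terms of the bit length of $x^{(0)}$, since such a bound would give a computable bound on $T$.

For plain backtracking the complexity is determined exactly. The iterates can be computed in $\mathbb{Q}(\beta^{1/M})$, and a run succeeds if and only if some iterate has $f<0$. The successful rational starting points thus form a complete recursively enumerable set.

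## 3 A convex polynomial with singular curves

Write $x=(\sigma,b,z,v)$ with $v\in\mathbb{R}^3$, put $y:=v_1$, and denote the coordinate vectors by $e_\sigma,e_b,e_z,e_y,\dots$. Let

$$W:=\operatorname{diag}(1,1,2,1,1,1),\qquad D_s:=\operatorname{diag}(s,s,s^2,s,s,s),$$

$$X:=\{x\mid\sigma=1\},\qquad Z:=\{x\mid \sigma=b=0\},\qquad e:=e_b+e_z,\qquad a(t):=e_\sigma+te .$$

For a $3\times3$ matrix $A$, the matrix $\operatorname{diag}(0,A)$ acts as $A$ on $v$ and as zero on $(\sigma,b,z)$. We write $H\langle u\rangle:=u^THu$. For a symmetric trilinear form $T$, the matrix $T[u]$ and the vector $T[u,u]$ are obtained by inserting $u$ once and twice. A bar $|_Z$ denotes the restriction of a form to $Z$. The letters $c$ and $C$ stand for positive constants that may change from line to line.

**The nodes.** At instruction $i$, encode the counters by

$$\mu:=(m-\tfrac12,\ m',\ 1)^T,$$

where $m$ is the counter named by $i$ (the first counter if $i$ is "halt") and $m'$ is the other one. The sign of the first component determines the branch. Taking branch $\omega$ multiplies $\mu$ by a fixed rational matrix $B_{i,\omega}$.

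Introduce one node $i$ for each instruction. Those different from "halt" are *test nodes*. For each test node $i$, add six *transport nodes* $(i,\omega,l)$ with $\omega\in\{0,1\}$ and $l\in\{1,2,3\}$. Let $J$ be the set of all test and transport nodes. The successor $j^+$ of $j\in J$ is defined by

$$i\to(i,0,1),\qquad (i,\omega,1)\to(i,\omega,2)\to(i,\omega,3)\to i(\omega).$$

The node $(i,1,1)$ will be reached from $i$ when the line search backtracks once more.

Choose symmetric rational $3\times 3$ matrices $A_j$, $j\in J$, with

$$\begin{gathered}A_i=\operatorname{diag}(2,1,1),\quad A_{i,0,1}=\operatorname{diag}(\tfrac12,1,1),\quad A_{i,1,1}=\operatorname{diag}(\tfrac1{1+\beta},1,1),\\ A_{i,\omega,3}A_{i,\omega,2}=\beta^2B_{i,\omega}.\end{gathered}\tag{3}$$

This is possible because every square matrix over a field is a product of two symmetric matrices over that field [14].

Let $0<\eta<1$ be a small rational number. Its size depends only on $c_1$ and $\beta$ and is fixed at (11). Assign distinct rational numbers $t_j$ to the nodes as follows:

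- For all instructions, $t_i\in[0,\eta]$.
- For the test nodes, $t_i<t_{i^+}$, the intervals $[t_i,t_{i^+}]$ are disjoint subsets of $[0,\eta]$, and $t_{i,1,1}=t_i+\beta(t_{i^+}-t_i)$.
- Finally, $t_{i,\omega,2}\in[1,1+\eta]$ and $t_{i,\omega,3}\in[2,2+\eta]$.

Put

$$a_j:=a(t_j),\quad n_j:=Wa_j,\quad \ell_j:=e_b-t_je_\sigma,\quad \rho(x):=\min\Big\{1,\ \min_{j\in J}\|x-a_j\|\Big\}.$$

**A function of one variable.** Let $\Pi(t):=\prod_{j\in J}(t-t_j)$. There is a rational polynomial $\psi$ with $\psi''=\Pi^2R$, where $R$ is a polynomial positive on $\mathbb{R}$, such that

$$|\psi'(t)-t|<2\eta\ \text{ on }[0,3],\qquad \psi'(t_{i,1,1})-\psi'(t_i)>\frac{1-c_2}{1-c_1}\big(\psi'(t_{i^+})-\psi'(t_i)\big)\tag{4}$$

for all test nodes $i$. To see this, consider the step function equal to $1/\beta$ on each $[t_i,t_{i,1,1}]$, to $0$ on each $(t_{i,1,1},t_{i^+}]$, and to $1$ elsewhere. Its primitive vanishing at $0$ satisfies the strict inequalities required of $\psi'$. Approximate the step function in $L^1[0,3]$ by a continuous $\chi\ge0$ that vanishes near all $t_j$. Then approximate $\sqrt\chi/|\Pi|$ uniformly on $[0,3]$ by a rational polynomial $R_0$, and let $R$ be $R_0^2$ plus a small positive rational constant.

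**The polynomial $h$.** We now construct an even integer $p\ge8$, a rational $\tau>0$, and a rational polynomial $h$ with $h(D_sx)=s^ph(x)$. Differentiating this identity gives

$$\nabla^2h\,Wx=(pI-W)\nabla h,\qquad \nabla^3h[Wx]=p\nabla^2h-W\nabla^2h-\nabla^2h\,W.\tag{5}$$

With the abbreviation

$$K_j(H,n):=\frac{(Hn)(Hn)^T}{n_j^THn}+\operatorname{diag}(0,\tau A_j),$$

the polynomial will have the following properties.

**(a)** At each $a_j$ with $j\in J$,

$$\nabla_vh=0,\quad \nabla^2h\,e=0,\quad \nabla^3h[e,e]=0,\quad \nabla^2h|_Z=\tau I,\quad \nabla^3h|_Z=0.$$

**(b)** At each $a_j$ with $j\in J$, one has $n_j^T\nabla^2h\,n_{j^+}>0$ and

$$\nabla^3h[a_{j^+}-a_j]\big|_Z=\big(\nabla^2h-K_j(\nabla^2h,n_{j^+})\big)\big|_Z .$$

**(c)** For $x\in X$, $\theta\in\mathbb{R}$, and $\zeta\in\mathbb{R}^6$ with zero $b$-component,

$$\nabla^2h(x)\langle\theta e+\zeta\rangle\ge c\,\|x\|^d\big(\|\zeta\|^2+\rho(x)^2\theta^2\big),\tag{6}$$

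where $d$ is the integer defined next.

**(d)** The function $\bar h(t):=h(a(t))$ is strictly convex and satisfies (4) in place of $\psi$.

By Hermite interpolation, there is a space $\mathcal Q$ spanned by rational polynomials on $X$ that contains exactly one element for each choice of third order Taylor polynomials at the points $a_j$, $j\in J$. Let $d$ bound the degrees of $\psi$ and of all elements of $\mathcal Q$. Let $p>2d+4$ be a multiple of four.

For a polynomial $q$ of degree at most $d$ on $X$, the function $q^\sharp(x):=\sigma^pq(D_\sigma^{-1}x)$ is a polynomial on $\mathbb{R}^6$. Its value, gradient and Hessian at $x\in X$ are $O(\|x\|^d)$. On the other hand,

$$\Omega(x):=\big((\sigma^2+b^2+\|v\|^2)^2+z^2\big)^{p/4}$$

satisfies $\nabla^2\Omega(x)\succeq\|x\|^{p/2-2}I$ for $x\in X$. Indeed, at such points the expression in the outer parentheses is at least $\|x\|^2$ and has Hessian at least $2I$. Note that $p/2-2>d$.

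On $X$ use the coordinates $t:=b$ and $\nu:=(z-b,v)\in\mathbb{R}^4$, whose directions are $e$ and $Z$. Let $\varphi(t,\nu)$ be the average of

$$\psi\big(t+(p-1)\nu_1+k^T\nu\big)\qquad\text{over }k\in\{-|J|,\dots,|J|\}^4 .$$

For parameters $\kappa_j\in[0,1]$, choose $q\in\mathcal Q$ so that $G:=\Omega|_X+q$ has at $a_j$ the third order Taylor polynomial

$$\frac12\|\nu\|^2+\frac{t-t_j}{2(t_{j^+}-t_j)}\ \nu^T\operatorname{diag}(1-\kappa_j,\ I-A_j)\,\nu .$$

Define

$$h:=C_0\sigma^p+\varphi^\sharp+\tau(\Omega+q^\sharp).$$

We choose first $\tau$ small, then $C_0$ large, and finally the $\kappa_j$. All estimates below are uniform in $\kappa_j\in[0,1]$.

To verify (a), note that the second and third derivatives of $\varphi$ vanish at $a_j$, and that there

$$\partial_t\varphi=\psi'(t_j),\qquad \partial_{\nu_1}\varphi=(p-1)\psi'(t_j),\qquad\nabla_v\varphi=0 .$$

This gives all assertions of (a) that involve only directions parallel to $X$. For the remaining direction $n_j$, (5) yields

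$$e^T\nabla^2h\,n_j=(p-1)\partial_bh+(p-2)\partial_zh=(p-1)\partial_t\varphi-\partial_{\nu_1}\varphi=0 .$$

Thus $\nabla^2h\,e=0$, and the second identity in (5) gives $n_j^T\nabla^3h[e,e]=0$. This cancellation is the reason for giving $z$ the weight two. By (a) and (5), $\nabla^2h(a_j)$ is block diagonal with respect to $(\sigma,b,z)$ and $v$.

For (c), let $l_k$ be the linear form in $(t,\nu)$ that appears in the definition of $\varphi$. For a direction $\xi$ parallel to $X$, the number $\nabla^2\varphi(x)\langle\xi\rangle$ is the average of $\psi''(l_k(x))\,l_k(\xi)^2\ge0$. If $\rho(x)>0$ and $\xi\ne0$, then $\Pi(l_k(x))\,l_k(\xi)$ is a nonzero polynomial in $k$ of degree at most $|J|+1\le 2|J|$. It cannot vanish on the whole grid, so the average is positive.

For the same reason and by compactness, the average of $l_k(\xi')^2l_k(\xi)^2$ is at least $c\|\xi'\|^2\|\xi\|^2$. Near $a_j$ we have $\psi''(l_k(x))\ge c\,l_k(x-a_j)^2$. Hence $\nabla^2\varphi\succeq c\rho^2I$ on each compact subset of $X$.

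Outside some ball in $X$ we have $\nabla^2G\succeq I$. On that ball, the prescribed Taylor polynomials give

$$\nabla^2G\langle\theta e+\zeta\rangle\ge\tfrac12\|\zeta\|^2-C\rho^2(\theta^2+\|\zeta\|^2)\qquad(\zeta\in Z).$$

For small $\tau$ it follows that, on all of $X$,

$$\nabla^2(\varphi+\tau G)\langle\theta e+\zeta\rangle\ge c(\|\zeta\|^2+\rho^2\theta^2)\qquad(\zeta\in Z).$$

Since $\bar h=C_0+\psi+\tau G\circ a$, a small $\tau$ also ensures (d). Fix such a $\tau$.

For large $\|x\|$, the term $\tau\Omega$ dominates and (6) holds for every $C_0\ge0$. On the remaining compact part of $X$, property (a) shows that

$$|e_\sigma^T\nabla^2h\,(\theta e+\zeta)|\le C(\|\zeta\|+\rho|\theta|)\quad(\zeta\in Z),\qquad \nabla^2h\langle e_\sigma\rangle\ge p(p-1)C_0-C,$$

with $C$ independent of $C_0$. Thus (6) holds when $C_0$ is large.

Finally, the identity in (b) amounts to

$$\kappa_j=\frac{(e_z^T\nabla^2h(a_j)\,n_{j^+})^2}{\tau\, n_j^T\nabla^2h(a_j)\,n_{j^+}} .$$

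The matrices $\nabla^2h(a_j)$ do not depend on any of the $\kappa_j$, which enter only the third order terms. The numerator is independent of $C_0$, and the denominator tends to $+\infty$ with $C_0$. For a large rational $C_0$, this formula therefore defines admissible rational values $\kappa_j\in[0,1]$. This completes the construction of $h$.

## 4 Prescribing the Newton steps

Let $M\ge2p$ be a large even integer and put

$$r:=\beta^{1/M},\qquad \alpha=\alpha(s):=s^M .$$

Let $r_j:=r$ for the nodes $(i,\omega,3)$ and $r_j:=1$ for all other $j\in J$. Below, $s$ is a small real parameter and primes denote derivatives with respect to $s$. Constants in $O(\cdot)$ may depend on $M$. A quantity is *negligible* if it can be made arbitrarily small by taking first $M$ large and then $|s|$ small.

For each node we specify a curve $\gamma_j(s)$. For $j\in J$ we also specify the value $F_j$, the gradient $g_j$, the Hessian $H_j$ and the third derivative $T_j$ of an objective function along this curve. The index $j$ is omitted when there is no ambiguity.

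**Values and gradients.** The $F_j$ will be polynomials in $s$ divisible by $s^p$. Put

$$\begin{gathered}\gamma_j(s):=D_sa_j+\big(F_j(s)-s^ph(a_j)\big)e_y,\qquad u_j(s):=\gamma_{j^+}(r_js)-\gamma_j(s),\\ g_j(s):=e_y+\nabla h(D_sa_j)+\lambda_j(s)\ell_j .\end{gathered}\tag{7}$$

Here $\lambda_j$ is the polynomial with $\lambda_j(0)=0$ and

$$r_j(t_{j^+}-t_j)\,s\lambda_j'=-s^{p-1}(D_{r_j}a_{j^+}-a_j)^T(pI-W)\nabla h(a_j)-s^MF_j' .\tag{8}$$

It depends only on $F_j$ and is divisible by $s^{p-1}$. By (a) and (5), its coefficient of $s^{p-1}$ is zero if $r_j=1$, and otherwise tends to zero as $M\to\infty$. Since $\nabla_vh(a_j)=0$, $\ell_j^T\gamma_j'=0$ and $\ell_j^Tu_j=r_j(t_{j^+}-t_j)s$, we obtain

$$F'=g^T\gamma',\qquad u^Tg'=-\alpha\, g^T\gamma'.\tag{9}$$

For $j\in J$ define

$$E_j:=\bar h(t_{j^+})-\bar h(t_j)-\bar h'(t_j)(t_{j^+}-t_j),\qquad \tilde E_j:=\big(\bar h'(t_{j^+})-\bar h'(t_j)\big)(t_{j^+}-t_j),$$

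where $\bar h'=d\bar h/dt$. Strict convexity gives $0<E_j<\tilde E_j$. Let

$$\Phi:=\frac{3-\beta}{2(1-c_1)}-1>0,\qquad \bar F:=\frac{3\Phi}{1-r^p},$$

and put

$$F_i:=\bar Fs^p\ \text{ for all instructions } i,\qquad F_{i,\omega,2}:=(\bar F-\Phi/2)s^p,\qquad F_{i,\omega,3}:=(\bar F-\Phi)s^p .$$

For a test node $i$, determine $F_{i^+}$ and then $F_{i,1,1}$ from

$$F_{i^+}-F_i=c_1g_i^Tu_i,\qquad \gamma_{i,1,1}=\gamma_i+\beta u_i .\tag{10}$$

The first equation says that the step $u_i$ satisfies (1) with equality. Because

$$g_i^Tu_i=F_{i^+}-F_i-s^pE_i+(t_{i^+}-t_i)s\lambda_i,$$

its solution is a polynomial $F_{i^+}=F_i-\frac{c_1}{1-c_1}E_is^p+O(s^{M+p})$. The second equation constrains only the $y$-component, by the choice of $t_{i,1,1}$.

The numbers

$$S_j:=E_j+\lim_{s\to0}s^{-p}\big(F_j(s)-F_{j^+}(r_js)\big)$$

do not depend on $M$. Consider a transport node $j=(i,\omega,l)$. By (4), the following hold up to errors of at most $C\eta$, with $C$ depending only on $c_1$ and $\beta$. The number $E_j$ equals $\frac12,\frac12,2$ for $l=1,2,3$. Further, $\tilde E_j=2E_j$, and the limit above equals $\Phi E_j$, so that $(1-c_1)S_j=\frac{3-\beta}2E_j$. Since $1<\frac{3-\beta}2<2-\beta$, we can fix $\eta$ in advance so small that

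$$E_j<(1-c_1)S_j<\beta E_j+(1-\beta)\tilde E_j\tag{11}$$

for all transport nodes. For a test node, the left inequality is an equality, and the right one holds because $E_j<\tilde E_j$.

**Hessians.** We use the scaled quantities

$$\hat\gamma:=D_s^{-1}\gamma,\quad \hat u:=D_s^{-1}u,\quad \hat n:=sD_s^{-1}\gamma',\quad \hat g:=s^{-p}D_sg,\quad \hat H:=s^{-p}D_sHD_s,$$

and $\hat T:=s^{-p}T[D_s\cdot,D_s\cdot,D_s\cdot]$. A quantity is called *regular* if its entries are rational functions of $s$ over $\mathbb{Q}(r)$ without a pole at $s=0$. The value at $s=0$ of a regular scaled quantity is marked by a superscript $0$.

The vectors $\hat\gamma,\hat n,\hat u$ are regular, with values $a_j$, $n_j$ and $u^0=D_{r_j}a_{j^+}-a_j$ at zero. By (7), $\hat g-s^{1-p}e_y$ and $\hat S:=-\hat g^T\hat u$ are regular as well. They differ negligibly from $\nabla h(a_j)$ and from $S_j>0$, respectively.

For small $s$, the vectors $\hat n$ and $\hat u$ span a complement of $Z$. A symmetric multilinear form is therefore determined by its restriction to $Z$ and its contractions with $\hat n$ and with $\hat u$. These data may be prescribed freely, provided that they give the same contraction with $\hat n$ and $\hat u$ together. By (9), we may thus define a symmetric matrix $H$ by

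$$H\gamma'=g',\qquad Hu=-\alpha g,\qquad \hat H|_Z=\tau I.\tag{12}$$

The middle equation makes $u$ the Newton step with step length $\alpha$.

The matrix $\hat H$ is regular, $H^0u^0=0$, and $H^0$ is block diagonal with $v$-block $\tau I$. By (a) and (5), $H^0=\nabla^2h(a_j)$ if $r_j=1$, and $H^0\to\nabla^2h(a_j)$ as $M\to\infty$ otherwise.

**Third derivatives.** These determine how a Newton step transforms a displacement from the curve. Put

$$\tilde n_j:=D_{r_j}n_{j^+},\qquad \pi_j:=\frac{H_j^0\tilde n_j}{n_j^TH_j^0\tilde n_j},\qquad \hat w:=sD_s^{-1}(\gamma'+u')-M\hat u .$$

The denominator is positive for large $M$ by (b), and $w_j^0=\tilde n_j-Mu_j^0$. The intended transformation at $s=0$ is

$$L_j^0:=w_j^0\pi_j^T+\vartheta_ju_j^0\ell_j^T+\operatorname{diag}(0,A_j),\tag{13}$$

where $\vartheta_j=0$ unless $j=(i,\omega,2)$. This matrix is block diagonal. It maps $n_j$ to $w_j^0$ and $u_j^0$ to a multiple of itself, and $H_j^0L_j^0=K_j(H_j^0,\tilde n_j)$ is symmetric.

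As in deadbeat control, the free parameter is used to cancel all displacements in $(\sigma,b,z)$. Write $1,2,3$ for the three transport nodes of a branch and $4$ for the successor of the last one. From

$$H_3^0u_3^0=0,\qquad u_3^0=(t_4-t_3)e-(1-r)\big(n_4+o(1)\big)\quad(M\to\infty),$$

we get

$$(t_4-t_3)\,\tilde n_3^TH_3^0e=(1-r)\big(\nabla^2h(a_3)\langle n_4\rangle+o(1)\big).$$

The right-hand side is positive for large $M$ by (6). Hence $\pi_3^Te\ne0$.

The range of the first block of $L_1^0$ is spanned by $w_1^0=n_2-M(t_2-t_1)e$. Since $\pi_2^Te=0$,

$$L_2^0w_1^0=n_3-M\big(1+\vartheta_2(t_2-t_1)\big)(t_3-t_2)\,e .$$

Choose $\vartheta_2\in\mathbb{Q}(r)$ so that this vector is orthogonal to $\pi_3$. Then

$$L_3^0L_2^0L_1^0=\operatorname{diag}(0,A_3A_2A_1).\tag{14}$$

Next, $L^0$ is extended to a regular matrix $\hat L(s)$ such that

$$\hat L\hat n=\hat w,\qquad \hat H\hat L\ \text{ is symmetric}.\tag{15}$$

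In the basis consisting of $\hat u$, $\hat n$ and the coordinate vectors of $Z$, write the form $\hat H$ and the map $\hat L$ as

$$\begin{bmatrix}\alpha\hat S&\alpha\bar g^T\\ \alpha\bar g&\Gamma\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}l_0&l_1^T\\ l_2&\Lambda\end{bmatrix}.$$

Here $\bar g=O(|s|^{1-p})$, and the $5\times5$ matrix $\Gamma$ is positive definite at $s=0$ for large $M$, by (6). Symmetry of $\hat H\hat L$ means that

$$\Sigma:=\alpha\bar gl_1^T+\Gamma\Lambda\ \text{ is symmetric},\qquad \Gamma l_2=\alpha\big(\hat Sl_1+\Lambda^T\bar g-l_0\bar g\big).$$

The equation $\hat L\hat n=\hat w$ fixes the first entry of $l_1$ and the first column of $\Lambda$, and hence the first column of $\Sigma$. Keep $l_0$, the other entries of $l_1$, and the trailing $4\times4$ block of $\Sigma$ at the values given by $L^0$ at $s=0$. Complete $\Sigma$ symmetrically and solve for $\Lambda$ and $l_2$. The result is regular, satisfies (15), and equals $L^0$ at $s=0$.

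With $L:=D_s\hat LD_s^{-1}$, define the symmetric trilinear form $T$ by

$$T[\gamma']=H',\qquad T[u]=(1-\alpha)H-HL,\qquad T|_Z=0.\tag{16}$$

These data are compatible. Indeed, $L\gamma'=\gamma'+u'-(\alpha'/\alpha)u$ by (15), and differentiating $Hu=-\alpha g$ gives

$$H'u=-Hu'+(\alpha'/\alpha)Hu-\alpha H\gamma'=\big((1-\alpha)H-HL\big)\gamma' .$$

The form $\hat T$ is regular, and

$$T^0[n_j]=pH^0-WH^0-H^0W,\quad T^0[u^0]=H^0-K_j(H^0,\tilde n_j),\quad T^0[u^0,u^0]=0,\quad T^0|_Z=0.$$

The possibly large numbers $M$ and $\vartheta_j$ do not appear explicitly in these formulas. Compare them with (5), (a) and (b) on triples of vectors taken from $n_j$, $u^0$ and $Z$. This shows that $T^0\to\nabla^3h(a_j)$ as $M\to\infty$.

**Interpolation.** Let $\{q_k\}$ be a rational basis of $\mathcal Q$, and put

$$P(x):=h(x)+\sum_k\xi_k(\sigma)\,q_k^\sharp(x),\qquad P_s(x):=s^{-p}P(D_sx)=h(x)+\sum_k\xi_k(s\sigma)\,q_k^\sharp(x).$$

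We require that, at each $\hat\gamma_j(s)$ with $j\in J$, the value and the first three derivatives of $P_s$ along $X$ be those given by

$$h(a_j),\qquad \hat g_j-s^{1-p}e_y,\qquad \hat H_j,\qquad \hat T_j .$$

This is a square linear system for the $\xi_k(s)$, and it is nonsingular at $s=0$. Its solution is regular. By the limits established above, $\xi_k(0)\to0$ as $M\to\infty$. Consequently $P_s-h$ is negligible in $C^4$ on every bounded set, and $\|\nabla^2(P_s-h)(x)\|/\|x\|^d$ is negligible uniformly on $X$.

For small $s\neq0$, the function $y+P$ has value $F_j$ and derivatives $g_j,H_j,T_j$ at $\gamma_j(s)$ in all directions. In directions parallel to $X$, this holds by construction. For the transversal direction $\gamma_j'$, it follows by induction on the order from $F'=g^T\gamma'$, $g'=H\gamma'$ and $H'=T[\gamma']$.

**Convexity.** We show that $\nabla^2P_s$ is positive definite at all points of $X$ when $M$ is large and $s\ne0$ is small, of either sign. Fix $\delta_0<1$ below half the smallest distance between two of the points $a_j$, including the halting node. Where $\rho\ge\delta_0/2$, uniform positive definiteness follows directly from (6).

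The remaining points have the form $\hat\gamma_j+\delta$ with $j\in J$, $\delta$ parallel to $X$, and $\|\delta\|\le\delta_0$. For $\zeta$ with zero $b$-component, consider the quadratic form in $(\theta,\zeta)$ given by

$$\nabla^2P_s(\hat\gamma_j+\delta)\langle\theta\hat u+\zeta\rangle-\nabla^2h(a_j+\delta)\langle\theta(a_{j^+}-a_j)+\zeta\rangle .$$

Its coefficients are negligible in $C^2$ as functions of $\delta$. Put $\iota:=|s|^{M+1-p}$. At $\delta=0$, property (a) and equations (12), (15), (16) give the following sharper information:

- The coefficient of $\theta^2$ is $\alpha\hat S$.
- The gradient of this coefficient is given by $\hat T[\hat u,\hat u]=((1-\alpha)I-\hat L^T)\hat H\hat u=O(\iota)$.
- The mixed coefficients are given by $\hat H\hat u=O(\iota)$.

Taylor expansion in $\delta$ and (6) now yield

$$\nabla^2P_s(\hat\gamma_j+\delta)\langle\theta\hat u+\zeta\rangle\ge(c-\varepsilon)\big(\|\zeta\|^2+\|\delta\|^2\theta^2\big)+\alpha\hat S\theta^2-C\iota\big(\|\delta\|\theta^2+|\theta|\,\|\zeta\|\big),$$

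where $\varepsilon$ is negligible and $c$ is independent of $M$. Since $M\ge2p$ is even, we have $\alpha>0$ and $\iota^2=o(\alpha)$. The last term can therefore be absorbed, and

$$\nabla^2P_s(\hat\gamma_j+\delta)\langle\theta\hat u+\zeta\rangle\ge c\big(\|\zeta\|^2+\alpha\theta^2\big).\tag{17}$$

Every point with $\sigma\ne0$ lies in $D_\sigma X$. By continuity, $P$ is thus convex on a slab $|\sigma|<\sigma_0$. It is also analytic there if $\sigma_0$ is small.

**The objective function.** Let $N:=3M+p$, let $P_N$ be the Taylor polynomial of $P$ of degree $N-1$ at the origin, and define

$$f(x):=y+P_N(x)+C_1\|x\|^N .$$

We have $\nabla^2P_N(x)\succeq-C\|x\|^{N-2}I$ on $\mathbb{R}^6$. Near the origin this follows from the convexity of $P$, and elsewhere from the degree of $P_N$. For a large rational $C_1$, therefore,

$$\nabla^2f(x)\succeq\|x\|^{N-2}I .$$

As $N$ is even, $f$ is a polynomial over $\mathbb{Q}(r)$. Also $f(0)=0$ and $\nabla f(0)=e_y$. This proves the first assertion of the Theorem.

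Moreover, $f-y-P$ vanishes to order $N$ at the origin. Hence

$$f_s(x):=s^{-p}f(D_sx)=s^{1-p}y+P_s(x)+O(\alpha^3)\tag{18}$$

in $C^2$ on bounded sets.

## 5 Using the line search as a zero test

The Newton Algorithm is invariant under linear changes of variables and under positive scaling of the objective, so we may study it for $f_s$. Let $s$ be a small number of the form $r^k$ with $k\in\mathbb{N}$. Then $\alpha=s^M=\beta^k$ is one of the trial step lengths.

**One Newton step.** Let $j\in J$ and $x=\hat\gamma_j+\delta$, where $\delta\in\mathbb{R}^6$ and $\|\delta\|\le s\alpha$. By (18),

$$\nabla f_s(x)=\hat g+\hat H\delta+O(\|\delta\|^2+\alpha^3),\qquad \nabla^2f_s(x)=\hat H+\hat T[\delta]+O(\|\delta\|^2+\alpha^3).$$

In particular, (17) gives $\nabla^2f_s(x)\succeq c\alpha I$. By (12) and (16), the terms of order zero and one cancel in

$$\nabla^2f_s(x)\big(\hat u+(\hat L-I)\delta\big)+\alpha\nabla f_s(x)=O(\|\delta\|^2+\alpha^3).$$

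Since $\hat L=L_j^0+O(s)$, the Newton direction $\Delta x$ satisfies

$$x+\alpha\Delta x=\hat\gamma_j+\hat u_j+\delta^+,\qquad \delta^+=L_j^0\delta+O(s\|\delta\|+\alpha^2).\tag{19}$$

**The accepted step length.** Consider the convex function $\chi(\lambda):=f_s(x+\lambda\alpha\Delta x)-f_s(x)$. We know that $s^{1-p}(\|\delta\|+\|\delta^+\|)$ and $P_s-h$ are negligible. Up to negligible errors, therefore,

$$\chi'(0)=-S_j,\qquad \chi(1)=-S_j+E_j,\qquad \chi'(1)=-S_j+\tilde E_j .$$

We take $M$ large enough, and then $s$ small enough, that these errors do not affect the finitely many strict inequalities below.

Convexity gives $\chi(1/\beta)\ge\chi(1)+(1/\beta-1)\chi'(1)$. By the right inequality in (11), this exceeds $c_1\chi'(0)/\beta$. Thus $\alpha/\beta$ violates (1), and by convexity so does every longer step. Also $\tilde E_j>(1-c_1)S_j>(1-c_2)S_j$, so $\alpha$ satisfies (2). At a transport node, $\alpha$ satisfies (1) by the left inequality in (11), and it is accepted.

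Now let $j=i$ be a test node. Up to negligible errors,

$$\chi(\beta)=-\beta S_i+\bar h(t_{i,1,1})-\bar h(t_i)-\bar h'(t_i)(t_{i,1,1}-t_i),$$

$$\chi'(\beta)=-S_i+\big(\bar h'(t_{i,1,1})-\bar h'(t_i)\big)(t_{i^+}-t_i).$$

By strict convexity, the first expression is less than $-\beta S_i+\beta E_i=-c_1\beta S_i$. By (d), the second exceeds $-S_i+\frac{1-c_2}{1-c_1}\tilde E_i>-c_2S_i$. Hence $\beta\alpha$ satisfies both Wolfe conditions. The accepted step length is $\alpha$ if $\alpha$ satisfies (1), and $\beta\alpha$ otherwise.

By (10), the undisplaced step satisfies (1) with equality for $y+P$. Equations (18), (19) and the choice $A_i=\operatorname{diag}(2,1,1)$ therefore give

$$\begin{aligned}\chi(1)-c_1\chi'(0)&=(1-c_1)s^{1-p}(\delta_y^+-\delta_y)+O(\|\delta\|+\alpha^2)\\&=(1-c_1)s^{1-p}\big(\delta_y+O(s\|\delta\|+\alpha^2)\big).\end{aligned}\tag{20}$$

So the line search reads the sign of $\delta_y$, provided that $\delta_y$ dominates the error term. If $\delta_y$ is negative, the next iterate is near $\hat\gamma_{i,0,1}$, with displacement $\delta^+$. If $\delta_y$ is positive, then by (10) the next iterate is near $\hat\gamma_{i,1,1}$, with displacement $(1-\beta)\delta+\beta\delta^+$.

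**One instruction.** Suppose that an iterate for $f$ has the form

$$x=D_s\big(\hat\gamma_i(s)+s^{2M-1}Y\big),\qquad \|Y\|\le1/s,$$

where $i$ is a test node. During the next four steps the displacements are $O(s^{2M-2})$, hence at most $s\alpha$, and the analysis above applies. By (20), branch $0$ is taken if $Y_y<-Cs(1+\|Y\|)$, and branch $1$ is taken if $Y_y>Cs(1+\|Y\|)$.

After four steps along branch $\omega$, the iterate has the same form, with $(i,s,Y)$ replaced by $(i(\omega),rs,Y^+)$. By (3) and (14), the linear parts of these steps multiply the displacement by $\operatorname{diag}(0,\beta^2B_{i,\omega})$. Passing from $s$ to $rs$ multiplies the $v$-part of $Y$ by $r^{-2M}=\beta^{-2}$. Therefore

$$Y^+=\operatorname{diag}(0,B_{i,\omega})\,Y+O\big(s(1+\|Y\|)\big).\tag{21}$$

**The whole run.** For input $m$, let $\mu_k$ encode the counters after $k$ instructions, so that $\|\mu_k\|\le2(m+k+1)$. Let $s_0$ be the largest power of $\beta$ with $s_0(m+1)^2\le\varepsilon_*$, where $\varepsilon_*>0$ is a small rational constant independent of $m$. Put $s_k:=r^ks_0$ and

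$$U_m:=\Big\{D_{s_0}\big(\hat\gamma_{i_0}(s_0)+s_0^{2M-1}Y\big)\ \Big|\ \|Y-(0,\mu_0)\|<s_0\Big\}.$$

This is an open ellipsoid whose data lie in $\mathbb{Q}(r)$ and are computable from $m$. A rational point $x_m\in U_m$ can thus be computed.

Let $x^{(0)}\in U_m$. We show by induction that, until the machine halts, $x^{(4k)}$ has the above form with the correct instruction, with $s=s_k$, and with a vector $Y_k$ satisfying $\|Y_k\|\le3(m+k+1)$. Note that $s_k(m+k+1)\le C\varepsilon_*$. For small $\varepsilon_*$, the bound on $Y_k$ therefore implies $\|Y_k\|\le1/s_k$, and it makes the threshold $Cs_k(1+\|Y_k\|)$ of the zero test smaller than $1/10$.

Assume that the first $k$ branches were correct and that the bound holds for $Y_0,\dots,Y_{k-1}$. Let $\varepsilon_0:=Y_0-(0,\mu_0)$, and for $1\le l\le k$ let $\varepsilon_l$ be the error term of (21) in the $l$-th instruction. Then

$$\sum_{l=0}^k(m+l+1)\|\varepsilon_l\|\le Cs_0\sum_{l=0}^\infty r^l(m+l+1)^2\le C\varepsilon_*\le\frac1{10}.$$

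The first three components of $Y_k$ are those of $\varepsilon_k$. Its $v$-part is $\mu_k$ plus the sum over $l$ of the $v$-parts of $\varepsilon_l$, each multiplied by the product of the matrices $B_{i,\omega}$ used between times $l$ and $k$.

The last row of such a product is $(0,0,1)$. Each of its first two rows belongs to one counter and consists of an entry $1$, an entry $0$, and a third entry. The third entry is the net change of that counter, plus a shift of $0$ or $\pm\frac12$ due to the encoding. If this counter has the value $m_k$ at time $k$, its net change is at most $m_k+m+l$ in modulus. The Euclidean norm of the row is then at most

$$m_k+m+l+\sqrt{5/4}\le\tfrac54(1+m_k)(m+l+1).$$

The error in the corresponding component of $Y_k$ is consequently at most $(1+m_k)/8$. The errors in the last component and in the block of the first three components are each at most $1/10$. This proves $\|Y_k\|\le3(m+k+1)$.

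For the counter that is tested next, $|m_k-\frac12|\ge(1+m_k)/4$. The $y$-component of $Y_k$ thus has the sign of $m_k-\frac12$ and modulus at least $1/8$. So the next branch is correct as well, and the induction is complete.

If the machine does not halt, all steps are backtracking steps satisfying (1) and (2). The iterates belonging to the $k$-th instruction are $O(s_k)$, so they converge to the origin. This proves the second assertion of the Theorem.

**Halting.** Suppose that the machine halts after $T$ instructions. Put $s:=s_T$ and $x:=D_s^{-1}x^{(4T)}$. By (7) and (18), $f_s(x)$ differs negligibly from $\bar F\ge3\Phi$. It is therefore positive and $O(1)$.

The halting node does not belong to $J$. By (6), the eigenvalues of $\nabla^2f_s(x)$ thus lie in a fixed interval $[c,C]$, while $\nabla f_s(x)=s^{1-p}e_y+O(1)$. Hence

$$\|\Delta x\|=O(s^{1-p}),\qquad \nabla f_s(x)^T\Delta x\le-cs^{2-2p}.$$

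Let $\alpha_*$ be the power of $\beta$ in $(\beta s^{p-1},s^{p-1}]$. The step $\alpha_*\Delta x$ is bounded, so

$$f_s(x+\alpha_*\Delta x)-f_s(x)=\alpha_*\nabla f_s(x)^T\Delta x+O(1),\qquad \alpha_*\nabla f_s(x)^T\Delta x\le-cs^{1-p}.$$

For small $\varepsilon_*$, the step length $\alpha_*$ satisfies (1). The accepted step is then at least as long and satisfies (1) too. The next value of $f_s$ is thus at most $C-cs^{1-p}<0$, that is, $f(x^{(4T+1)})<0$.

The corresponding level set is compact and does not contain the origin, so $\nabla^2f$ is positive definite on it. By the convergence result recalled in Sect. 2, the iterates converge to the minimizer. This proves the third assertion of the Theorem.

The example has some limitations. The polynomial depends on $c_1$, $c_2$ and $\beta$, its degree has not been estimated, and its coefficients are algebraic but not shown to be rational. The sets $U_m$ are open but very small, and exact arithmetic is assumed. The zero test (20) relies on the discontinuity of the backtracking rule. Whether convergence is also undecidable for convex polynomials with an exact line search is not settled by this construction.

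## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**(2), 531–547 (2005)
2. Andrade, G.P., Frongillo, R., Piliouras, G.: No-regret learning in games is Turing complete. arXiv:2202.11871 (2022)
3. Blum, L., Cucker, F., Shub, M., Smale, S.: Complexity and Real Computation. Springer, New York (1998)
4. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
5. Byrd, R., Marazzi, M., Nocedal, J.: On the convergence of Newton iterations to non-stationary points. Math. Program. **99**, 127–148 (2004)
6. Jarre, F., Toint, Ph.L.: Simple examples for the failure of Newton's method with line search for strictly convex minimization. Math. Program. **158**, 23–34 (2016)
7. Koiran, P., Cosnard, M., Garzon, M.: Computability with low-dimensional dynamical systems. Theor. Comput. Sci. **132**, 113–128 (1994)
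8. Lewis, A.S., Overton, M.L.: Nonsmooth optimization via quasi-Newton methods. Math. Program. **141**, 135–163 (2013)
9. Mascarenhas, W.F.: On the divergence of line search methods. Comput. Appl. Math. **26**, 129–169 (2007)
10. Mascarenhas, W.F.: Newton's iterates can converge to non-stationary points. Math. Program. **112**, 327–334 (2008)
11. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs (1967)
12. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
13. Slot, L., Steurer, D., Wiedmer, M.: Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440 (2025)
14. Taussky, O., Zassenhaus, H.: On the similarity transformation between a matrix and its transpose. Pac. J. Math. **9**, 893–896 (1959)
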